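\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\usepackage{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Airplane Refueling Is Fixed-Parameter Tractable in the Number of Airplane Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Airplane Refueling with Few Airplane Types}
\institute{}
\maketitle

\begin{abstract}
In the airplane refueling problem, airplanes share fuel in flight and leave the fleet one at a time, and the range of the last one is to be maximized. Equivalently, jobs are ordered on one machine to maximize $\sum w_j/C_j$. The problem is NP-hard. We prove that it is fixed-parameter tractable in the number $k$ of airplane types, for arbitrary tank volumes and consumption rates. Our algorithm is deterministic and takes $k^{\bigO(k)}$ times polynomial time. A recent algorithm for integer linear programming lowers the first factor to $2^{\bigO(k)}$. If the number of airplanes of each type is written in binary, the same bounds hold for finding an order within $\eps$ of the optimum, with polynomial dependence on $\log(1/\eps)$. The key is a new dominance property that confines the optimal schedules to $2^{\bigO(k)}$ polytopes on which the objective is concave. In contrast, the problem is W[1]-hard when the parameter counts only the distinct consumption rates, only the distinct tank volumes, or only the distinct ratios of the two.
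\end{abstract}

\section{Introduction}

The \emph{airplane refueling problem} comes from a puzzle of Gamow and Stern \cite{GS58}. Several airplanes take off together with full tanks. They may pass fuel to one another, and an airplane leaves once its tank is empty. The distance reached by the last airplane depends on the order in which the others leave. All airplanes in the puzzle are alike, so that the order is irrelevant. For arbitrary airplanes, finding the best order is NP-hard \cite{Harks}. This paper treats the case in between: a fleet of any size that is made up of a few models.

\subsubsection{Problem definition}
We use the scheduling form of the problem \cite{Vasquez}, in which the drop out order is read backwards. Airplane $j$ is a job whose length $p_j$ is its consumption rate and whose weight $w_j$ is its tank volume. Both are positive integers. The ratio $\rho_j=w_j/p_j$ is the distance that the airplane can fly alone. A schedule processes the $n$ jobs without idle time in $[0,T]$, where $T=\sum_j p_j$. Job $j$ starts at $t_j$ and completes at $C_j=t_j+p_j$. We maximize the value
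\[
  F=\sum_{j=1}^n \frac{w_j}{C_j}
\]
and write $\OPT$ for the maximum.

The pair $(p_j,w_j)$ is the \emph{type} of job $j$, and $k$ is the number of types. The \emph{standard encoding} lists the jobs one by one. The \emph{compact encoding} lists each type once, with its number of jobs in binary. In both cases $L$ is the length of the input.

\subsubsection{Dominance properties}
A dominance property is a necessary condition for optimality that comes from rearranging jobs. V\'asquez \cite{Vasquez} showed that the rule for exchanging two adjacent jobs also restricts the order of jobs that are far apart. Li, Hu, Luo and Cui \cite{LHLC} call a schedule that obeys these pairwise restrictions a \emph{potential schedule}. They observed that the start time of a suitable job determines which jobs precede it, and so splits the instance. This gives an exact algorithm with running time $\bigO(n^2(\log n+K))$, where $K$ is the number of potential schedules. That splitting step is our starting point.

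Having few types does not make $K$ small. The jobs of one type need not be consecutive, and $K$ can grow like $n^{k-1}$ for fixed $k$ (Remark~\ref{rem:many}). Dynamic programming over the numbers of scheduled jobs of each type takes $(n+1)^k\poly(L)$ time in the standard encoding. We know of no earlier exact algorithm in which the degree of the polynomial is independent of $k$.

\subsubsection{Related work}
Franklin \cite{Franklin} gave explicit solutions for two airplanes and for identical airplanes. Mehrez and Stern \cite{MS85} studied fleets with two kinds of vehicles, only one of which can give away fuel. Woeginger \cite{Woeginger} asked for the complexity of the general problem, and Harks \cite{Harks} recently proved it NP-complete. The number of types in his reduction grows with the instance.

On the side of approximation, Gamzu and Segev \cite{GamzuSegev} gave a polynomial-time approximation scheme, and Lomachenko and Enikeev \cite{LE} proved that a greedy rule is a $1/2$-approximation. Gmeiner and Schulz \cite{GmeinerSchulz} showed that the problem is equivalent to block stacking without counterbalancing, with masses $p_j$ and half-widths $\rho_j$. Our results therefore apply to that problem too.

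Instances with few types have been studied for many other problems, for example bin packing \cite{GR}. Mnich and Wiese \cite{MW} introduced convex integer programming as a tool for parameterized scheduling; see also \cite{KK}. For the weighted completion time objectives treated there, Smith's rule fixes the order of the types and the objective is a convex quadratic. In our problem the order is the unknown, and there is no evident convexity. The weighted number of tardy jobs shows a pattern like the one proved here: it is fixed-parameter tractable when both the distinct lengths and the distinct weights are counted \cite{HKPS}, and W[1]-hard when only one of them is \cite{HH}.

\subsubsection{Our contribution}
We solve the problem exactly in time $k^{\bigO(k)}\poly(L)$ in the standard encoding (Theorem~\ref{thm:time}). In the compact encoding, where the fleet may be exponentially large, we find a schedule of value at least $\OPT-\eps$ in time $k^{\bigO(k)}\poly(L,\log(1/\eps))$. Integer linear programming is used as a black box. With the algorithm of the recent preprint \cite{ILP}, the factor $k^{\bigO(k)}$ becomes $2^{\bigO(k)}$ in both bounds.

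The proof has two parts. First, the splitting step of \cite{LHLC} shows that an optimal schedule has one of $2^{\bigO(k)}$ nested shapes. Within a shape, the value is a sum of fewer than $k$ functions of one variable each, the start time of a block of jobs. Second, we prove a dominance property for whole blocks, by moving one short job across a block while rotating each part of the block. The start times that obey this property form an interval, and the function of the block is concave on that interval (Lemma~\ref{lem:concave}). Each shape thus becomes a concave integer program in fewer than $k$ variables.

Any two of the attributes $p_j$, $w_j$, $\rho_j$ determine the type, so the problem is fixed-parameter tractable when two of them take few values. We show that one attribute is not enough unless $\mathrm{FPT}=\mathrm{W}[1]$. For each of the three, the problem is W[1]-hard in the number $\kappa$ of distinct values, by a reduction from \textsc{Clique} in which $\kappa$ is linear in the clique size (Theorem~\ref{thm:hard}). Finally, the use of integer programming is inherent. Compact instances with $2d+2$ types can encode every system of linear equations in $d$ bounded integer variables (Theorem~\ref{thm:ilp}).

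\subsubsection{Organization}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:lemmas} describes the shapes of optimal schedules and proves concavity. Section~\ref{sec:algorithm} contains the algorithm and Section~\ref{sec:hardness} the hardness results. Section~\ref{sec:conclusions} closes with an open question.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Auxiliary functions}
As in \cite{LHLC}, let
\[
  \varphi_j(t)=\frac{\rho_j}{p_j+t}\qquad (t\ge 0).
\]
This function depends only on the type of $j$. If $p_j\ge p_i$, then $\varphi_j/\varphi_i$ is nondecreasing.

To evaluate many identical jobs at once, define for $q>0$ and $\tau\geq 0$
\[
  \Gamma_q(\tau)=\sum_{m\ge1}\Big(\frac1m-\frac{q}{\tau+mq}\Big).
\]
Then $\Gamma_q(\tau+q)-\Gamma_q(\tau)=q/(\tau+q)$. Hence jobs of type $c$ that fill an interval $[a,b]$ have total value
\[
  V_c[a,b]:=\rho_c\big(\Gamma_{p_c}(b)-\Gamma_{p_c}(a)\big).
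\]
We use this notation for arbitrary intervals. Up to an additive constant, $\Gamma_q(\tau)$ is the digamma function at $1+\tau/q$. For rational arguments it can be computed to within $2^{-N}$ in time polynomial in $N$ and the size of the arguments, by the recurrence above and Stirling's series \cite{BZ}.

\subsubsection{Dominance rule}
The first lemma bounds the gain from starting a sequence of jobs earlier. Its main term involves only the last job of the sequence.

\begin{lemma}
\label{lem:advance}
Let a sequence $X$ of jobs fill $[a,b]$, and let $j$ be its last job. Let $0<p\le\min\{a,p_j\}$ and $\delta=p_j-p$. The jobs of $X$ can be arranged in $[a-p,b-p]$ so that their value increases by at least
\[
  p\,\rho_j\,\frac{b-a}{b(a+\delta)}
  +p\,\delta\sum_{x\in X}\frac{w_x\,(b-C_x)}{b\,C_x(C_x-p)(C_x+\delta)} .
\]
Here $C_x$ is the original completion time, and all terms are nonnegative.
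\end{lemma}

\begin{proof}
Keeping the order gains
\[
  U=\sum_{x\in X}\frac{w_x\,p}{C_x(C_x-p)}.
\]
If instead $j$ is moved to the front, it completes at $a+\delta$, and every other job $x$ completes at $C_x+\delta$. The gain is then
\[
  U'=w_j\Big(\frac1{a+\delta}-\frac1{b+\delta}\Big)-\sum_{x\in X}\frac{w_x\,\delta}{C_x(C_x+\delta)},
\]
where the sum includes $x=j$. Put $\lambda=\frac{p(b+\delta)}{p_jb}$, so that $1-\lambda=\frac{\delta(b-p)}{p_jb}\ge0$. Since
\[
  \frac{b-p}{C-p}-\frac{b+\delta}{C+\delta}=\frac{p_j(b-C)}{(C-p)(C+\delta)},
\]
the stated bound equals $(1-\lambda)U+\lambda U'$. This is at most $\max\{U,U'\}$.
\qed
\end{proof}

The next lemma is the rule of V\'asquez \cite{Vasquez}, essentially in the form used in \cite{LHLC}. We include a proof because we need it for every optimal schedule, ties included.

\begin{lemma}
\label{lem:rule}
Let $i,j$ be jobs of different types with $p_i\le p_j$. In an optimal schedule, $j$ precedes $i$ if and only if $\varphi_j(t_i)>\varphi_i(t_i)$.
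\end{lemma}

\begin{proof}
Write $p=p_i$, $q=p_j$ and $\delta=q-p$.

Suppose that $i$ precedes $j$. Apply Lemma~\ref{lem:advance} with $a=C_i$ and $b=C_j$, and process $i$ in $[b-p,b]$. Job $i$ loses $p\rho_i(b-a)/(ab)$. Optimality gives $\rho_j/(a+\delta)\le\rho_i/a$, that is, $\varphi_j(t_i)\le\varphi_i(t_i)$.

Suppose that $j$ precedes $i$. Let $X$ be the jobs between them and $\ell$ their total length. Put $u=t_j+p$, $v=u+\ell$ and $e=v+q=C_i$. Neither exchanging $i$ and $j$ nor moving $i$ directly behind $j$ increases the value. Hence
\[
  \frac{w_j(\ell+p)}{(u+\delta)e}\ge \frac{w_i(\ell+q)}{ue}+\sum_{x\in X}\frac{w_x\,\delta}{C_x(C_x-\delta)},
  \qquad
  \sum_{x\in X}\frac{w_x\,p}{C_x(C_x+p)}\ge\frac{w_i\,\ell}{(u+q)e}.
\]
For $x\in X$ we have $C_x\le e-p$, so $(C_x+p)/(C_x-\delta)\ge e/v$. Combining these inequalities gives
\begin{align*}
  \frac{\rho_j}{\rho_i}\,q(\ell+p)
  &\ge (u+\delta)\Big(\frac{p(\ell+q)}{u}+\frac{\delta\ell(v+q)}{v(u+q)}\Big)\\
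  &= q(\ell+p)+\delta q\Big(\frac pu+\frac{\ell}{u+q}\Big(\frac pu+\frac{u+\delta}{v}\Big)\Big)
  \ \ge\ q(\ell+p)\Big(1+\frac\delta v\Big).
\end{align*}
The last step uses $u\le v$. It follows that $\rho_j/\rho_i>1+\delta/e$: for $\delta>0$ because $v<e$, and for $\delta=0$ because the types differ. This says that $\varphi_j(t_i)>\varphi_i(t_i)$.
\qed
\end{proof}

\begin{corollary}
\label{cor:nested}
In an optimal schedule, every job between two jobs of type $c$ is of type $c$ or is strictly longer than they are.
\end{corollary}

\begin{proof}
If $i$ has another type and $p_i\le p_c$, Lemma~\ref{lem:rule} puts all jobs of type $c$ on the same side of $i$.
\qed
\end{proof}

\begin{remark}
\label{rem:many}
Take $m$ jobs of each length $1,\dots,k-1$, with total length $S$, and two jobs of length $S+1$. Let $w_j=p_j(p_j+S)$, so that all functions $\varphi_j$ cross at $S$. For $p_i<p_j$, the rule of \cite{LHLC} allows $i$ before $j$ if $t_i<S$, and $j$ before $i$ if $t_i\ge S+p_j$. Process any set of short jobs in increasing order of length, then the two long jobs, then the rest in decreasing order. This gives $(m+1)^{k-1}$ potential schedules that differ as sequences of types.
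\end{remark}

\subsubsection{Integer programming}
Consider a system of rational linear inequalities in $d$ variables. Whether it has an integer solution can be decided deterministically in $d^{\bigO(d)}$ times polynomial time \cite{Kannan}. The preprint \cite{ILP} improves the first factor to $2^{\bigO(d)}$, also deterministically. By Doignon's theorem \cite{Doignon}, if the system has no integer solution, then some subsystem of at most $2^d$ inequalities has none.

\section{Technical lemmas}
\label{sec:lemmas}

\subsection{Shapes of optimal schedules}

Number the jobs of each type in the order in which they are processed, and divide them into \emph{groups} as follows. If a type has at most $17$ jobs, each of them is a group. Otherwise each of the first $15$ jobs is a group, and the remaining jobs, at least three, form one group. These constants are chosen for the estimates in Section~\ref{sub:concavity}.

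The \emph{shape} of a schedule is the word obtained by replacing each maximal run of jobs from one group by the name of that group. A shape is \emph{nested} if, for every group $G$, each letter between two occurrences of $G$ is either $G$ or a group of strictly longer jobs. The stretch between two consecutive runs of $G$ is a \emph{block}, and $G$ is its \emph{host}.

\begin{lemma}
\label{lem:shapes}
In time $2^{\bigO(k)}\poly(L)$ one can list $2^{\bigO(k)}$ nested shapes, each with at most $k-1$ blocks, that include the shape of every optimal schedule.
\end{lemma}

\begin{proof}
We first enumerate the words formed by the maximal runs of types. Let $U$ be a set of types whose jobs fill an interval of an optimal schedule. Initially $U$ contains all types. Let $\alpha$ be a shortest type in $U$. Sort the types $c\in U\setminus\{\alpha\}$ by the least integer $t\ge0$ with $\varphi_c(t)>\varphi_\alpha(t)$, which is $\infty$ if there is none. All ties are broken by index.

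By Lemma~\ref{lem:rule} and the monotonicity of $\varphi_c/\varphi_\alpha$, a job of type $\alpha$ is preceded by all jobs from some prefix of this list and followed by all jobs from the rest. Hence the word of $U$ has the form
\[
  (\alpha)\,W_1\,\alpha\,W_2\,\alpha\cdots\alpha\,W_m\,(\alpha).
\]
Here $W_1,\dots,W_m$ are the words of consecutive nonempty segments of the list, and the letters in parentheses may be absent. For $m=0$ the word is $\alpha$. The jobs of each segment fill an interval, so we can recurse.

The recursion forms an ordered rooted tree with $k$ nodes. The sizes of its subtrees determine the segments, and two bits per node determine the letters in parentheses. This leaves at most $4^k\cdot4^k$ words. A type with $m$ children has at most $m+1$ runs, so there are at most $2k-1$ runs in total. Each block lies between two consecutive runs of one type, so there are at most $k-1$ blocks.

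It remains to pass from types to groups. Consider a type with $r$ runs and $g\le17$ groups. As we go through its jobs, the pair (run, group) moves from $(1,1)$ to $(r,g)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. These paths determine the shape, so each word has at most $3^{19k}$ refinements. We discard those in which a group has more runs than jobs and those that are not nested. By Corollary~\ref{cor:nested}, no optimal schedule is lost.
\qed
\end{proof}

Fix a nested shape. For a block $B$, let $x_B$ be the number of jobs in the run of its host just before $B$. The schedules of this shape correspond to the integer solutions of
\begin{equation}
\label{eq:polytope}
  x_B\ge1\ \text{ for all blocks }B,\qquad
  \sum_{B\text{ hosted by }G}x_B\le |G|-1\ \text{ for all groups }G.
\end{equation}
The start time $s_B(x)$ of $B$ is an affine function of $x$ with integer coefficients.

The \emph{span} of a group is the interval from the start of its first job to the completion of its last job. Suppose that a group $G'$ has a job in a block $B$ hosted by $G$. Then its jobs are longer than those of $G$, so no job of $G$ lies in its span. Thus all of $G'$ lies in $B$. It follows that two spans are either disjoint or one lies in a block of the other. Spans and blocks consist of whole groups, so their lengths do not depend on $x$. Each block is tiled by the maximal spans inside it, which we call its \emph{pieces}. For example, in the shape $G_1G_2G_3G_2G_4G_1$, the block hosted by $G_1$ has the pieces $G_2G_3G_2$ and $G_4$.

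We use the following notation for a block $B$. Its host has type $\alpha$, with job length $p$ and ratio $\rho$. Its $r$-th piece has length $\ell_r$ and is the span of a group of type $c_r$, with job length $q_r=p+\delta_r>p$ and ratio $\rho_r$. By the choice of the groups,
\begin{equation}
\label{eq:sizes}
  s_B(x)\ge16p,\qquad\text{and for every $r$,}\quad \ell_r=q_r\ \text{ or }\ \ell_r\ge3q_r .
\end{equation}
For a real start time $s>0$, put $a_r=s+\ell_1+\dots+\ell_{r-1}$, $b_r=a_r+\ell_r$ and
\[
  g_B(s)=\sum_r\big(V_{c_r}[a_r,b_r]-V_\alpha[a_r,b_r]\big).
\]

\begin{lemma}
\label{lem:separable}
The schedule given by $x$ has value $F_0+\sum_B g_B(s_B(x))$. Here $F_0$ is the sum of $V_c[a,b]$ over the spans $[a,b]$ that lie in no block, with $c$ the type of the span. It does not depend on $x$.
\end{lemma}

\begin{proof}
A group of type $c$ contributes $V_c$ of its span minus $V_c$ of each block that it hosts. A span that lies in some block is a piece of exactly one block. The remaining spans tile $[0,T]$ in a fixed order and have fixed lengths.
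\qed
\end{proof}

\subsection{Possible start times of a block}

We now derive the dominance property for blocks. For the $r$-th piece of $B$, define the following functions of $s$:
\[
  \Delta_r=\frac1{a_r}-\frac1{b_r},\qquad
  \xi_r=\frac{\delta_rq_r\,(1-q_r/\ell_r)}{(a_r+q_r)(a_r+q_r+\delta_r)},\qquad
  \theta_r=\frac{1+\xi_r}{1+\delta_r/a_r}.
\]
Let $H_0=0$ and
\[
  H_m(s)=\sum_{r\le m}(\rho-\rho_r\theta_r)\,\Delta_r .
\]

\begin{definition}[Admissible start time]
A real number $s\ge16p$ is admissible for $B$ if $H_m(s)\ge0$ for every $m$ up to the number of pieces of $B$.
\end{definition}

Admissibility depends on the shape, but not on the positions of the blocks inside the pieces.

\begin{lemma}
\label{lem:admissible}
In an optimal schedule, every block starts at an admissible time.
\end{lemma}

\begin{proof}
Let $B$ start at $s$. We have $s\ge16p$ by \eqref{eq:sizes}. Fix $m$, take the job of the host that completes at $s$, and process it in $[b_m-p,b_m]$ instead. It loses $p\rho(\Delta_1+\dots+\Delta_m)$.

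Advance each of the first $m$ pieces by $p$, arranging it as in Lemma~\ref{lem:advance}. The first and the last job of piece $r$ have type $c_r$. In the sum of Lemma~\ref{lem:advance} we keep only the term of the first job, which completes at $a_r+q_r$. So piece $r$ gains at least
\[
  \frac{p\rho_r\ell_r}{b_r(a_r+\delta_r)}
  +\frac{p\rho_r\,\delta_rq_r(\ell_r-q_r)}{b_r(a_r+q_r)(a_r+\delta_r)(a_r+q_r+\delta_r)}
  =p\rho_r\theta_r\Delta_r .
\]
The value of the schedule increases by at least $-pH_m(s)$, and hence $H_m(s)\ge0$.
\qed
\end{proof}

We use summation by parts twice below, in the form
\begin{equation}
\label{eq:abel}
  \sum_{r\le m}\mu_r(H_r-H_{r-1})=\mu_mH_m+\sum_{r<m}(\mu_r-\mu_{r+1})H_r .
\end{equation}

\begin{lemma}
\label{lem:interval}
If $\bar s$ is admissible for $B$, then so is every $s\in[16p,\bar s]$.
\end{lemma}

\begin{proof}
Each $\theta_r$ is nondecreasing in $s$. Indeed, omitting the index $r$,
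\[
  (\ln\theta)'\ \ge\ \frac{\delta}{a(a+\delta)}-\frac{2\delta q}{(a+q)^2(a+q+\delta)}\ \ge\ 0,
\]
because $(a+q)^2\ge2aq$. Moreover $\Delta_r'=-\nu_r\Delta_r$, where $\nu_r=1/a_r+1/b_r$ decreases with $r$. Therefore
\[
  H_m'\le-\sum_{r\le m}\nu_r(H_r-H_{r-1}).
\]
Assume inductively that $H_r\ge0$ on $[16p,\bar s]$ for all $r<m$. Then \eqref{eq:abel} gives $H_m'\le-\nu_mH_m$ on this interval. Since $(a_mb_m)'=\nu_ma_mb_m$, the function $a_mb_mH_m$ is nonincreasing there. It is nonnegative at $\bar s$, and so on the whole interval.
\qed
\end{proof}

\subsection{Concavity at admissible start times}
\label{sub:concavity}

The second derivative of $g_B$ is a combination of the quantities
\[
  K_q(a,b):=\Gamma_q''(b)-\Gamma_q''(a).
\]
Let $\beta(z)=z/(e^z-1)$. Writing $2(\tau+mq)^{-3}=\int_0^\infty u^2e^{-u(\tau+mq)}\,du$ and summing over $m$ gives, for $\tau>0$,
\begin{equation}
\label{eq:laplace}
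  \Gamma_q''(\tau)=-\int_0^\infty u\,e^{-u\tau}\beta(qu)\,du .
\end{equation}
In particular $\Gamma_q'''>0$, and $K_q(a,b)>0$ for $a<b$. The next lemma shows that the factor $\theta$ from the dominance property also bounds the ratio $K_q/K_p$.

\begin{lemma}
\label{lem:curvature}
Let $q=p+\delta>p>0$, $a\ge16p$ and $b=a+\ell$, where $\ell=q$ or $\ell\ge3q$. Put $\xi=\frac{\delta q(1-q/\ell)}{(a+q)(a+q+\delta)}$. Then
\[
  K_q(a,b)\le\frac{1+\xi}{1+\delta/a}\,K_p(a,b).
\]
\end{lemma}

\begin{proof}
We have $\beta(z)=e^{-z/2}\chi(z/2)$, where $\chi(z)=z/\sinh z$ is decreasing for $z>0$. A change of variable in \eqref{eq:laplace} gives, for every $y>0$,
\begin{align*}
  \Big(a+\frac y2\Big)^2K_y(a,b)&=\int_0^\infty v\,e^{-v}\big(1-e^{-2v\ell/(2a+y)}\big)\,\chi\Big(\frac{vy}{2a+y}\Big)dv,\\
  \Big(\tau+\frac y2\Big)^3\Gamma_y'''(\tau)&=\int_0^\infty v^2e^{-v}\,\chi\Big(\frac{vy}{2\tau+y}\Big)dv .
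\end{align*}
Both right-hand sides decrease with $y$. Compare $y=p$ with $y=q$, and in the second line integrate the resulting bound over $\tau\in[a,b]$. For $R=K_p(a,b)/K_q(a,b)$ we obtain
\begin{equation}
\label{eq:two}
  R\ge\Big(1+\frac{\delta}{2a+p}\Big)^2
  \qquad\text{and}\qquad
  R\ge\Big(1+\frac{\delta}{2b+p}\Big)^3 .
\end{equation}
We must show that $(1+\xi)R\ge1+\delta/a$. Note that $\xi\ge0$.

\smallskip\noindent\emph{Case 1: $\delta\ge3p$.}
Then $a(4a+2p+\delta)\ge(2a+p)^2$, so the first bound in \eqref{eq:two} gives $R\ge1+\delta/a$.

\smallskip\noindent\emph{Case 2: $\delta<3p$ and $\ell=q$.}
Then $2b+p<2a+9p\le3a$, so the second bound gives $R\ge1+\delta/a$.

\smallskip\noindent\emph{Case 3: $\delta<3p$ and $\ell\ge3q$.}
The function $y/(a+2y)^2$ increases on $[0,a/2]$, and $q<4p\le a/2$. Hence
\[
  \xi\ \ge\ \frac23\cdot\frac{\delta q}{(a+2q)^2}\ \ge\ \frac23\cdot\frac{\delta p}{(a+2p)^2}\ \ge\ \frac23\cdot\frac{64}{81}\cdot\frac{\delta p}{a^2}\ \ge\ \frac{\delta p}{a(2a+p)} .
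\]
With the first bound in \eqref{eq:two}, this gives
\[
  (1+\xi)R\ \ge\ 1+\frac{\delta p}{a(2a+p)}+\frac{2\delta}{2a+p}\ =\ 1+\frac\delta a .
\]
\qed
\end{proof}

\begin{lemma}
\label{lem:concave}
The function $g_B$ is concave on the interval of admissible start times of $B$.
\end{lemma}

\begin{proof}
Since $e^{-z}\le\beta(z)\le1$, equation \eqref{eq:laplace} gives $\Gamma_p'''(\tau)\le2/\tau^3$ and $\Gamma_p''''(\tau)\le-6/(\tau+p)^4$. So for $\tau\ge16p$,
\[
  \big(\tau^2\Gamma_p'''(\tau)\big)'\le\frac4{\tau^2}-\frac{6\tau^2}{(\tau+p)^4}<0 .
\]
Let $s$ be admissible and put $\mu_r=K_p(a_r,b_r)/\Delta_r$. This is the mean of $\tau^2\Gamma_p'''(\tau)$ over $[a_r,b_r]$ with respect to the measure $d\tau/\tau^2$. Hence $\mu_1\ge\mu_2\ge\dots>0$. By Lemma~\ref{lem:curvature} and \eqref{eq:sizes},
\begin{align*}
  g_B''(s)&=\sum_r\big(\rho_rK_{q_r}(a_r,b_r)-\rho K_p(a_r,b_r)\big)\\
  &\le\sum_r(\rho_r\theta_r-\rho)\,\mu_r\Delta_r
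  =-\sum_r\mu_r\big(H_r(s)-H_{r-1}(s)\big).
\end{align*}
All $H_r(s)$ are nonnegative, so \eqref{eq:abel} shows that $g_B''(s)\le0$.
\qed
\end{proof}

\section{Algorithm}
\label{sec:algorithm}

\subsection{An algorithm for few airplane types}

The algorithm takes a compactly encoded instance and an accuracy $\eps=2^{-N}$ with $N\ge1$. It returns a schedule as a list of runs with their numbers of jobs.

For a block $B$ of a nested shape, let $I_B$ be the set of admissible integers that are at most $T$. By Lemma~\ref{lem:interval}, it is empty or an interval of integers that begins at $16p$. The functions $H_m$ are rational, so $I_B$ can be computed exactly by binary search.

The function $g_B$ has to be rounded without destroying concavity. Put $\zeta=\eps/(6kT^2)$. For $s\in I_B$, let $\tilde g_B(s)$ be an integer within $1$ of $g_B(s)/\zeta$, computed by a fixed deterministic procedure, and let
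\[
  f_B(s)=\tilde g_B(s)-2s^2 .
\]
Rounding changes a second difference by at most $4$, and the term $-2s^2$ lowers it by $4$. By Lemma~\ref{lem:concave}, $f_B$ is therefore a concave sequence of integers on $I_B$. Its values are computed only when they are needed. Finally, let $f_0$ be an integer within $1$ of $F_0/\zeta$.

\begin{algorithm}[ht]
\caption{Few Types}
\label{alg:main}
\begin{algorithmic}[1]
\Require{The types, their numbers of jobs, and $\eps$.}
\Ensure{A schedule of value at least $\OPT-\eps$.}
\For{each shape listed by Lemma~\ref{lem:shapes}}
  \State Compute $I_B$ for each block $B$
  \State Maximize $f_0+\sum_Bf_B(s_B(x))$ over integer $x$ with \eqref{eq:polytope} and all $s_B(x)\in I_B$ \label{line:max}
\EndFor
\State \Return the schedule with the largest maximum, ignoring infeasible shapes
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:correct}
Algorithm~\ref{alg:main} returns a schedule of value at least $\OPT-\eps$. If $\eps<T^{-2n}$, the schedule is optimal.
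\end{theorem}

\begin{proof}
Every feasible $x$ in line~\ref{line:max} describes a schedule. By Lemma~\ref{lem:separable}, its value differs from $\zeta$ times its objective in line~\ref{line:max} by at most
\[
  \zeta+(k-1)\,\zeta\,(1+2T^2)\le\eps/2 .
\]
By Lemmas~\ref{lem:shapes} and~\ref{lem:admissible}, an optimal schedule is feasible for one of the shapes. This proves the first claim. The value of a schedule is a fraction with denominator at most $T^n$. So two different values differ by at least $T^{-2n}$, which proves the second.
\qed
\end{proof}

\subsection{Running time of Algorithm~\ref{alg:main}}

\begin{theorem}
\label{thm:time}
For instances with $k$ types there are deterministic algorithms that find
\begin{enumerate}
\item an optimal schedule in time $k^{\bigO(k)}\poly(L)$, in the standard encoding;
\item a schedule of value at least $\OPT-\eps$ in time $k^{\bigO(k)}\poly(L,\log(1/\eps))$, in the compact encoding.
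\end{enumerate}
The polynomials do not depend on $k$. If integer linear programs are solved by the algorithm of \cite{ILP}, both bounds hold with $2^{\bigO(k)}$ in place of $k^{\bigO(k)}$.
\end{theorem}

The only step that needs work is line~\ref{line:max}. Written as an integer linear program, it has exponentially many constraints. We reduce it to small programs by Clarkson's reweighting method \cite{Clarkson}. No random sampling is needed, because the violated constraints form a few intervals. Below, $\poly$ stands for $\poly(L,\log(1/\eps))$.

\begin{lemma}
\label{lem:solve}
Line~\ref{line:max} can be carried out in time $2^{\bigO(k)}\poly$, plus $2^{\bigO(k)}\poly$ tests of integer feasibility for linear systems of size $2^{\bigO(k)}\poly$ in fewer than $2k$ variables.
\end{lemma}

\begin{proof}
Let $d<k$ be the number of blocks. We may assume that $d\ge1$ and that no $I_B$ is empty. For $t,t+1\in I_B$, let $A_{B,t}$ be the affine function that agrees with $f_B$ at $t$ and $t+1$. If $I_B$ is a single point, use one constant function instead. By concavity, $f_B=\min_tA_{B,t}$ on $I_B$.

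Introduce an integer variable $z_B$ for each block, and call the inequalities
\[
  z_B\le A_{B,t}(s_B(x))
\]
\emph{cuts}. There are at most $dT$ cuts. The \emph{basic} constraints are \eqref{eq:polytope}, the conditions $s_B(x)\in I_B$, a lower bound on $\sum_Bz_B$, and bounds on the coordinates of $x$. Using binary search, first on the objective and then on the coordinates, it suffices to decide whether the basic constraints and all cuts have a common integer solution.

For an integer $s$, we have
\[
  A_{B,t+1}(s)-A_{B,t}(s)=\big(f_B(t+2)-2f_B(t+1)+f_B(t)\big)(s-t-1).
\]
So $A_{B,t}(s)$ is nonincreasing in $t$ for $t\le s$ and nondecreasing for $t\ge s$. Thus the cuts of $B$ that an integer point violates form an interval of indices $t$, which can be found by binary search.

Put $D=4^d$ and give each cut multiplicity $1$. One round goes as follows. Think of the cuts as listed in the order of $(B,t)$, each repeated according to its multiplicity, and let $W$ be the length of this list. Select the cuts at the positions $\lceil iW/(2dD)\rceil$ for $i=1,\dots,2dD$. If the basic constraints and the selected cuts have no integer solution, answer no. Otherwise take a solution, found by binary search, and double the multiplicity of each cut that it violates. After $R=\lceil6D\ln(dT)\rceil+1$ rounds, answer yes.

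The answer no is always correct. In each round, the violated cuts form at most $d$ stretches of the list, none of which contains a selected position. Each stretch is shorter than $W/(2dD)$, so $W$ grows by a factor of at most $1+1/(2D)$. Suppose that the full system has no integer solution. By Doignon's theorem, the same holds for the basic constraints together with some set of at most $D$ cuts. Every completed round doubles one of these cuts. Completing $R$ rounds would give $2^{R/D}\le dT\,e^{R/(2D)}$, which is false because $\ln2-\frac12>\frac16$. So the answer yes is correct too.

The list is never written down. The multiplicities are piecewise constant, with $\bigO(dR)$ breakpoints and $\bigO(R)$ bits per value. Each round therefore takes time $2^{\bigO(k)}\poly$ apart from the feasibility tests.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
There are $2^{\bigO(k)}$ shapes. Each interval $I_B$ and each value of $f_B$ can be computed in polynomial time. The second claim follows from Theorem~\ref{thm:correct}, Lemma~\ref{lem:solve} and the bounds for integer programming in Section~\ref{sec:prelim}. For the first claim, let $\eps$ be the largest power of two below $T^{-2n}$. Then $\log(1/\eps)$ is polynomial in the length of the standard encoding.
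\qed
\end{proof}

\section{Hardness}
\label{sec:hardness}

This section shows that the number of types cannot be replaced by the number of values of one attribute. The decision version of the problem asks whether $\OPT\ge\vartheta$ for a given rational $\vartheta$.

\begin{theorem}
\label{thm:hard}
Fix one of the attributes $p_j$, $w_j$, $\rho_j$, and let $\kappa$ be the number of its distinct values. In the standard encoding, the problem can be solved in time $(n+1)^\kappa\poly(L)$, and its decision version is W[1]-hard with parameter $\kappa$. More precisely, deciding whether a graph has a clique of size $\gamma$ reduces in polynomial time to instances with $\kappa\le8\gamma+6$.
\end{theorem}

In particular, an exponent $o(\kappa)$ for airplane refueling would give an exponent $o(\gamma)$ for \textsc{Clique}.

We reduce through the following problem. A \emph{tree system} is a rooted tree in which each node $v$ has an integer coefficient $\eta_v$ and an integer bound $N_v\ge1$, and each leaf $i$ has an integer $b_i$. We say that $v$ is \emph{above} $i$ if it lies on the path from the root to $i$, endpoints included. The system is \emph{solvable} if there are integers $0\le x_v\le N_v$ with
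\[
  \sum_{v\text{ above }i}\eta_vx_v=b_i\qquad\text{for every leaf }i .
\]
Let $h(v)$ be the depth of $v$, where the root has depth $1$. The \emph{variety} of the system is the number of distinct pairs $(h(v),\eta_v)$.

\subsection{From cliques to tree systems}

\begin{lemma}
\label{lem:clique}
Given a graph with $\nu$ vertices and $2\le\gamma\le\nu$, one can construct in polynomial time a tree system that is solvable if and only if the graph has a clique of size $\gamma$. Its variety is at most $4\gamma+2$, and all its bounds $N_v$ are at most $\nu^2$.
\end{lemma}

\begin{proof}
Name the vertices $0,\dots,\nu-1$ and put $R=2\nu^2$. Starting at the root, take a path with variables $x_1,\dots,x_\gamma$, where $x_c$ has coefficient $R^c$ and bound $\nu-1$.

For all $1\le a<b\le\gamma$ and every ordered pair $(u,v)$ of equal or nonadjacent vertices, attach below $x_\gamma$ a path with new variables $y_1,\dots,y_\gamma,y',y''$. The variable $y_c$ has bound $\nu-1$. Its coefficient is $1-R^c$ for $c=a$, it is $\nu-R^c$ for $c=b$, and it is $-R^c$ otherwise. The variable $y'$ has coefficient $-1$ and bound $\nu^2-2$. The variable $y''$ has coefficient $\nu^2$ and bound $1$. The right-hand side at the leaf is $u+\nu v+1$. Its equation reads
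\[
  \sum_{c=1}^\gamma R^c(x_c-y_c)+\big((y_a-u)+\nu(y_b-v)+\nu^2y''-y'-1\big)=0 .
\]
The differences $x_c-y_c$ and the last bracket are smaller than $R$ in absolute value, so they must all vanish. Now $y'+1$ ranges over $1,\dots,\nu^2-1$, and $|(x_a-u)+\nu(x_b-v)|<\nu^2$. Hence the equation can be satisfied if and only if $(x_a,x_b)\ne(u,v)$. All equations can be satisfied exactly when $x_1,\dots,x_\gamma$ are distinct and pairwise adjacent. The variety is at most $\gamma+3\gamma+2$.
\qed
\end{proof}

\subsection{From tree systems to airplanes}

\begin{lemma}
\label{lem:embed}
Fix one of the three attributes. Given a tree system with node set $V$, $m$ leaves and variety $\omega$, one can compute in polynomial time a compactly encoded instance and rationals $\vartheta$ and $\eps>0$ with the following properties.
\begin{enumerate}
\item If the system is solvable, then $\OPT\ge\vartheta+\eps$. Otherwise $\OPT\le\vartheta-\eps$.
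\item There are $2\sum_vN_v+m+1$ jobs, of at most $2|V|+m+1$ types.
\item The chosen attribute takes at most $2\omega+2$ values.
\end{enumerate}
\end{lemma}

The proof passes through a quadratic ordering cost. This cost, the use of a long separating job to test a sum, and the embedding of the cost into airplane refueling are due to Harks \cite{Harks}. What we add is the encoding of a whole tree of equations with few lengths in Step~1, and the perturbations in Step~3 that handle the other two attributes.

\begin{proof}
\emph{Step 1: an assignment problem.}
Number the leaves $1,\dots,m$ in depth-first order. Node $v$ is then above the leaves $l_v+1,\dots,r_v$, for some $0\le l_v<r_v\le m$. Put
\[
  Z=8+4\Big(\sum_vN_v(1+|\eta_v|)+\max_i|b_i|\Big).
\]
For each node $v$ create $N_v$ \emph{plain} jobs of length $Z^{h(v)}$ and $N_v$ \emph{marked} jobs of length $Z^{h(v)}+\eta_v$. There are at most $2\omega$ distinct lengths. An assignment puts each job $j$ into a slot $y_j\in\{0,\dots,m\}$. Let $z_i$ be the total length of the jobs with $y_j<i$.

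We construct a penalty that confines the jobs of $v$ to the slots $l_v$ and $r_v$. Let $\Lambda_0=0$ and $\Lambda_h=2Z^h$ for $h\ge1$. Define
\[
  \pi_v(y)=(y-l_v)(r_v-y),\qquad
  E(y)=\sum_{u\in V}\big(\Lambda_{h(u)}-\Lambda_{h(u)-1}\big)\max\{0,\pi_u(y)\}.
\]
Let $j$ be a job of a node $v$ of depth $h$. Then $\Lambda_{h-1}+1\le p_j\le\Lambda_h-1$. Put $e_j(y)=p_jy^2+E(y)-A_j(y)$, where the affine function $A_j$ is chosen so that $e_j(l_v)=e_j(r_v)=0$.

We claim that $e_j(y)\ge1$ in every other slot. In the sum defining $E$, keep the term of $v$, replace $\max\{0,\pi_u\}$ by $\pi_u$ for the proper ancestors $u$ of $v$, and delete all other terms. The result is a lower bound on $E$. It is exact at $l_v$ and $r_v$, because there $\pi_u\ge0$ for the ancestors and $\pi_u\le0$ for all other nodes. The terms of the proper ancestors add up to a polynomial of degree at most two in which $y^2$ has coefficient $-\Lambda_{h-1}$. Therefore
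\[
  e_j(y)\ge-(p_j-\Lambda_{h-1})\,\pi_v(y)+(\Lambda_h-\Lambda_{h-1})\max\{0,\pi_v(y)\}\ge|\pi_v(y)|,
\]
which proves the claim.

Let $S_i$ be the total length of the jobs of all nodes $v$ with $r_v<i$. Put
\[
  \bar z_i=S_i+b_i+\sum_{v\text{ above }i}N_vZ^{h(v)},\qquad
  \Phi=\sum_{i=1}^m(z_i-\bar z_i)^2+\sum_jp_je_j(y_j).
\]
Suppose that the jobs of each node $v$ use only the slots $l_v$ and $r_v$, with $x_v$ marked and $x_v'$ plain jobs in slot $l_v$. Then
\[
  z_i-\bar z_i=\Big(\sum_{v\text{ above }i}\eta_vx_v-b_i\Big)+\sum_{v\text{ above }i}(x_v+x_v'-N_v)\,Z^{h(v)} .
\]
Every bracket is smaller than $Z$ in absolute value, and the depths are distinct. So $z_i=\bar z_i$ if and only if all brackets vanish. If the system is solvable, taking $x_v'=N_v-x_v$ gives $\Phi=0$. If it is not, every assignment has $\Phi\ge1$.

Finally we eliminate $E$. We have
\[
  \sum_jp_jE(y_j)=E(m)\sum_jp_j-\sum_{i=1}^m\big(E(i)-E(i-1)\big)z_i .
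\]
Completing squares yields rationals $\Phi_0$, $z_i^*$ and $y_j^*$ such that, for all assignments,
\begin{equation}
\label{eq:squares}
  \Phi=\Phi_0+\sum_{i=1}^m(z_i-z_i^*)^2+\sum_jp_j^2(y_j-y_j^*)^2 .
\end{equation}
The number $y_j^*$ depends only on the node of $j$ and on whether $j$ is marked.

\smallskip\noindent\emph{Step 2: a quadratic ordering cost.}
We choose a large integer $P$ now and a larger integer $M$ in Step~3. All $\bigO$-terms are uniform over the schedules. Their constants, and the lower bounds required of $P$ and $M$, are at most exponential in a polynomial of the input size. So $P$ and $M$ need only polynomially many bits.

Give each job $j$ the target $d_j=Py_j^*$. Add $m$ \emph{separators} of length $P$, the $i$-th with target $(i-1)P+z_i^*$. For a schedule of all these jobs, let
\[
  Q=\sum_jp_j^2(t_j-d_j)^2,
\]
where the sum includes the separators. For large $P$, the targets of the separators increase with $i$. Exchanging two separators does not move any other job, so a schedule that minimizes $Q$ has them in the order $1,\dots,m$.

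Consider a schedule with the separators in this order, and let $y_j$ be the number of separators before job $j$. Every assignment arises in this way. Separator $i$ starts at $(i-1)P+z_i$, and every other job $j$ starts at $Py_j+\bigO(1)$. By \eqref{eq:squares},
\[
  Q/P^2=\Phi-\Phi_0+\bigO(1/P).
\]
Take $P\ge2$ so large that the error is at most $1/4$, and put $Q_0=P^2(\frac12-\Phi_0)$. Then $\min Q\le Q_0-1$ if the system is solvable, and $\min Q\ge Q_0+1$ otherwise.

\smallskip\noindent\emph{Step 3: airplanes.}
Replace each job, of length $p$ and target $d$, by a job of length $p'$ and weight $w'$. The choice depends on the attribute:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
  \text{few lengths:} & p'=p, & w'=p(M+p)-p^2d/M;\\[2pt]
  \text{few weights:} & p'=p+p^2d/M^2, & w'=p(M+p);\\[2pt]
  \text{few ratios:} & p'=p+pd/M, & w'=p'(M+p).
\end{array}
\]
For large $M$ these numbers are positive. The chosen attribute is a function of $p$, so it takes at most $2\omega+1$ values. In all three cases we can write
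\[
  w'=p'(M+p')-p'^2d'/M,\qquad\text{with }\ p'=p+\bigO(1/M),\quad d'=d+\bigO(1/M).
\]

Order the new jobs arbitrarily, let $t$ and $C=t+p'$ be the start and completion time of one of them, and then delay all jobs by $M$. The value of that job is
\[
  \frac{w'}{M+C}=p'-\frac{p't}{M}+\frac{p'tC-p'^2d'}{M^2}-\frac{p'tC^2-p'^2d'C}{M^3}+\bigO(M^{-4}).
\]
We have the identities
\begin{gather*}
  2p't=C^2-t^2-p'^2,\qquad 3p'tC=C^3-t^3-p'^3,\\
  4p'tC^2=C^4-t^4-p'^4+2p'^2t^2 .
\end{gather*}
When we sum over the jobs, the differences of powers telescope. Apart from the error term, the part of the total that depends on the order is $-\sum p'^2(t-d')^2/(2M^3)$. The total value is therefore
\[
  F_M-\frac{Q}{2M^3}+\bigO(M^{-4}),
\]
where $Q$ is the cost of the same order in Step~2. The rational $F_M$ is independent of the order and can be computed in polynomial time. Take $M$ so large that the error is at most $\eps:=1/(4M^3)$.

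To produce the delay, add a job of length $M$ whose weight $w_0$ satisfies
\[
  w_0\Big(\frac1M-\frac1{M+\min_jp_j'}\Big)>\sum_j\frac{w_j'}{p_j'} .
\]
If this job is not first, it loses more than all other jobs can contribute. So it is first in every optimal schedule, and the first property holds with $\vartheta=w_0/M+F_M-Q_0/(2M^3)$. Multiplying all lengths and weights by a common denominator makes them integers and changes no value. The other two properties follow from the construction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Combine Lemmas~\ref{lem:clique} and~\ref{lem:embed}. The number of jobs is polynomial in $\nu$, so they can be listed one by one, and $\kappa\le2(4\gamma+2)+2$. \textsc{Clique} is W[1]-hard with parameter $\gamma$ \cite{DF}.

For the upper bound we use Lemma~\ref{lem:rule}. In an optimal schedule, jobs of equal length appear in nonincreasing order of weight. Jobs of equal weight, and jobs of equal ratio, appear in nondecreasing order of length. So we only have to merge $\kappa$ sorted lists. Dynamic programming over the numbers of jobs taken from each list does this with at most $(n+1)^\kappa$ states.
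\qed
\end{proof}

The same construction gives a converse to the reduction in Section~\ref{sec:algorithm}.

\begin{theorem}
\label{thm:ilp}
Suppose that, in the compact encoding, a schedule of value at least $\OPT-\eps$ can be found, as a list of runs, in time $f(k)\poly(L,\log(1/\eps))$ with $f$ nondecreasing. Then integer feasibility of systems $Ax=b$, $0\le x\le N$ in $d$ variables, with integer data, can be decided in $f(2d+2)$ times polynomial time.
\end{theorem}

\begin{proof}
Delete the variables with upper bound $0$. Choose an integer $R$ that exceeds every entry of $|Ax-b|$ on the box $0\le x\le N$. Multiply the $i$-th equation by $R^i$ and add the equations. The result is one equation that is equivalent to $Ax=b$ for integer points in the box. This is a tree system whose tree is a path, so Lemma~\ref{lem:embed} gives an instance with at most $2d+2$ types. Find a schedule within $\eps/2$ of the optimum and evaluate it to within $\eps/4$. The result exceeds $\vartheta$ if and only if the system is solvable.
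\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined the parameterized complexity of airplane refueling in the numbers of distinct consumption rates, tank volumes and ratios. Any two of these parameters make the problem fixed-parameter tractable, and any single one leaves it W[1]-hard. Earlier exact algorithms use dominance properties to shorten a list of candidate schedules. Here they identify regions on which the objective is concave, so that the candidates inside a region never have to be listed.

In the compact encoding our guarantee is additive, although $\eps$ may be exponentially small. We do not know how to find an exactly optimal schedule within the same time bound. The obstacle is to compare two sums of exponentially many fractions whose difference may be extremely small.

\end{document}
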